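# When Bias Can Be Cancelled: Root-n Independence Tests and Second-Stage Models for DEA and FDH Scores in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficiency scores from data envelopment analysis (DEA) or the free disposal hull (FDH) are routinely compared across groups and regressed on environmental variables. With more than a few inputs and outputs, their bias dominates the sampling error. This paper shows that in comparisons the bias can be cancelled, even where it cannot be estimated accurately enough to be subtracted. A quadratic program applied to super-efficiency scores reproduces contrasts of the empirical distribution of the true scores with $L^2$ error $o_p(n^{-1/2}+\rho)$, where $\rho$ measures the dependence of efficiency on the input-output mix and the environment. This holds in every dimension. The frontier must lie within known bounds and be consistently enveloped, but it need not be smooth, convex or separable. The inefficiency distribution is unknown; a finite mean and a density of bounded variation that is positive at the frontier suffice. Tests of independence then have the same asymptotic size and local power as with a known frontier. Under regularity conditions, effects of any size are estimated at the root-$n$ rate, with the known-frontier limit distribution, in a scaling model with unknown baseline and in smooth parametric models such as the Simar–Wilson truncated regression.

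## 1 Introduction

Applied studies of production seldom stop at measuring efficiency. They ask whether public firms are less efficient than private ones, or whether regulation and size matter. The usual approach estimates a score for each firm by DEA or FDH and then compares or regresses the scores.

Kneip et al. (2015) identified the obstacle. The scores have a bias of order $n^{-\kappa}$. With $p$ inputs and $q$ outputs, $\kappa$ equals $2/(p+q+1)$ for DEA with variable returns, $2/(p+q)$ for DEA with constant returns, and $1/(p+q)$ for FDH. Their jackknife restores root-$n$ inference on means and second-stage coefficients for $p+q$ up to 4, 5 and 3, respectively. Beyond these limits their intervals have length of order $n^{-\kappa}$. The group comparisons of Kneip et al. (2016) and Daraio et al. (2018) are built on the same approach. The refinements of Simar and Zelenyuk (2020) and Nguyen et al. (2022) improve coverage without changing the rates.

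All of these methods estimate the bias and subtract it. A comparison requires less, namely that both sides carry the same bias. Suppose that two groups share an inefficiency distribution. If the scores of each group are perturbed by the estimation errors of the other, the two distributions agree again, however large the errors are. The errors are unobserved. It turns out, however, that any small perturbations which make the distributions agree *near the frontier* make them agree everywhere. Finding such perturbations uses a vanishing fraction of the data, and so costs nothing asymptotically.

This paper turns that observation into a finite-sample bound (Theorem 3.1). The bound requires known bounds on the frontier and a condition on the inefficiency distribution, satisfied for example by densities of bounded variation with finite mean and a jump at zero. The first stage may converge arbitrarily slowly. Three consequences hold in every dimension, under the conditions stated below.

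1. Regression tests and omnibus tests of the hypothesis that efficiency is independent of the mix and the environment are asymptotically equivalent to those based on the true scores.
2. In the scaling model (see Wang and Schmidt, 2002), with both the frontier and the baseline distribution unknown, the coefficients are estimated at the root-$n$ rate.
3. In smooth parametric models, including that of Simar and Wilson (2007), a feasible estimator is asymptotically equivalent to maximum likelihood with the true scores.

These results do not give root-$n$ inference on mean efficiency when the inefficiency distribution is unknown. An elementary example shows that this can be impossible under the same assumptions.

The closest earlier result appears to be that of Drees et al. (2019), who take up a testing problem raised by Wilson (2003). They prove uniform equivalence of the empirical processes of residuals and of one-sided errors. They have one covariate and a smooth frontier, estimated so accurately that its bias is negligible at the root-$n$ scale. Reiß and Selk (2017) and Baldin and Reiß (2016) construct unbiased estimators of frontier functionals when the intensity at the boundary is known. Smith (1985) shows that a finite-dimensional endpoint is asymptotically harmless for the other parameters when the density is sufficiently irregular there. In regular models, Mackey et al. (2018), Bonhomme et al. (2024) and Jin et al. (2025) reduce the effect of a first stage to a chosen power of its error, which still requires a polynomial rate. The exchange of errors between groups is borrowed from the cross-relation method of blind channel identification (Xu et al., 1995). What is added here is its localization at the frontier and the resulting equivalence with known-frontier inference.

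Section 2 describes the model. Section 3 gives the construction, the main bound and its limits. Tests are treated in Section 4 and second-stage models in Section 5. The longer proofs are in Section 6, and Section 7 concludes.

## 2 The Model and the First-Stage Estimators

The data are $n\ge3$ iid triples of inputs $X_i\in(0,\infty)^p$, outputs $Y_i\in[0,\infty)^q$ and environmental variables $Z_i\in[0,1]^r$. The production set $\Psi^s$ may depend on the value $s$ of a subvector $S$ of $Z$ of length $r_0$. Separability is the case $r_0=0$. The Farrell efficiency and the inefficiency of firm $i$ are
$$\theta_i=\inf\{\theta>0\mid(\theta X_i,Y_i)\in\Psi^{S_i}\},\qquad U_i=-\log\theta_i .$$
Call $W=(X^1/X^2,\dots,X^1/X^p,Y)\in\mathbb R^m$, with $m=p+q-1$, the *mix*, and put $C=(W,Z)$. The efficient level $\theta X^1$ of the first input is a function of $C$. Writing it as $e^{g(C)}$ gives
$$\log X_i^1=g(C_i)+U_i. \tag{2.1}$$

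**Assumption 2.1.** *Inputs and outputs are freely disposable in each $\Psi^s$. Almost surely, $(X,Y)\in\Psi^S$ and $g_0\le g(C)\le g_0+L$, where $g_0$ and $L$ are known.*

Let $\widehat g_{\mathcal J}$ be an estimator of $g$ that is a symmetric measurable function of the observations with indices in $\mathcal J$. The rule may depend on $n$.

**Assumption 2.2.** *Almost surely, at each $c=C_i$: (i) $g(c)\le\widehat g_{\mathcal J}(c)\le g_0+L$; (ii) enlarging $\mathcal J$ does not increase $\widehat g_{\mathcal J}(c)$; and (iii) $\widehat g_{\mathcal J}(c)=\widehat g_{\mathcal J_0}(c)$ for some $\mathcal J_0\subset\mathcal J$ with at most $\ell$ elements, where $\ell\ge1$ is fixed.*

The usual estimators qualify. Choose $d_n\in(0,1]$ and $\varsigma_n\ge0$ such that
$$(x,y)\in\Psi^s\ \text{ and }\ \|s-s'\|_\infty\le d_n\quad\Longrightarrow\quad(e^{\varsigma_n}x,y)\in\Psi^{s'}. \tag{2.2}$$
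To evaluate the estimator at mix $w$ and environment $s$, keep the firms in $\mathcal J$ with $\|S_j-s\|_\infty\le d_n$, multiply their inputs by $e^{\varsigma_n}$, and form their free disposal hull. Take the logarithm of the smallest first input at which $w$ is feasible in the hull, capped at $g_0+L$. Use the cap if $w$ is infeasible.

Assumption 2.2 then holds with $\ell=1$. If the technologies are convex, or are convex cones, the corresponding DEA hull may be used. In that case $\ell=p+q+1$, since the linear program has a basic optimal solution. Under separability, or when $S$ labels finitely many groups, one can fix $d_n$ and set $\varsigma_n=0$. This gives ordinary FDH or DEA within groups.

Write $\widehat g_{-i}$ for the estimator that omits firm $i$, and put
$$V_i=\log X_i^1-\widehat g_{-i}(C_i)=U_i-h_i,\qquad h_i=\widehat g_{-i}(C_i)-g(C_i)\in[0,L]. \tag{2.3}$$
Thus $e^{-V_i}$ is a capped version of the super-efficiency score of Andersen and Petersen (1993). Accuracy is measured by
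$$b_n=E\big[\widehat g_{\mathcal J}(C_1)-g(C_1)\big],\qquad 1\notin\mathcal J,\quad|\mathcal J|=\lfloor(n-1)/2\rfloor .$$
By Assumption 2.2(ii), the average error $\bar h=n^{-1}\sum_ih_i$ satisfies $E\bar h\le b_n$. Throughout, $K$ denotes a finite constant whose value may change.

**Lemma 2.1.** *Let Assumption 2.1 and (2.2) hold. Suppose that $W$ lies in a bounded box and has a bounded conditional density given $S$, and that $\Pr(U\le u\mid C)\ge c_0u^2$ on $[0,1]$ for some $c_0>0$. Then the estimators just described satisfy*
$$b_n\le K\big\{\varsigma_n+(nd_n^{r_0})^{-1/(p+q+3)}\big\},$$
*where $K$ depends on the technology only through $L$.*

Hence $b_n$ decreases polynomially under separability or with finitely many groups. If the technology is Hölder continuous in $s$, in the sense of (2.2) and with any exponent, then $d_n=\exp(-\sqrt{\log n})$ and $\varsigma_n=(\log n)^{-4}$ are admissible for large $n$. In all these cases,
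$$b_n=o\big((\log n)^{-3}\big). \tag{2.4}$$

## 3 Cancelling the Bias

Let $a$ be a measurable function of $C$ with values in $[0,1]$, and put $a_i=a(C_i)-n^{-1}\sum_ja(C_j)$. The target is the unobserved contrast
$$\Delta_a(t)=n^{-1}\sum_ia_i\,1(U_i\le t).$$
For a group indicator, this is proportional to the difference between the empirical distribution functions of the two groups. The observed functions are
$$Q(t)=n^{-1}\sum_i1(V_i\le t),\qquad Q_a(t)=n^{-1}\sum_ia_i\,1(V_i\le t).$$

For a finite signed measure $A$, write $(\phi\star A)(t)=\int\phi(t+s)A(ds)$. Then $(\phi\star A)\star B=\phi\star(A*B)$, where $*$ is convolution. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$ and $\|\cdot\|_\tau$ that of $L^2(-\infty,\tau]$.

Fix $\tau\in(0,1]$. Let $\mathcal A_\tau$ be the set of pairs of a probability measure $A$ and a signed measure $B$ on $[0,L]$ such that
$$\int s\,A(ds)\le\tau^3,\qquad -A\le B\le A,\qquad B([0,L])=0 .$$
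Choose $(\widehat A,\widehat B)\in\mathcal A_\tau$ measurably so as to minimize
$$\|Q_a\star A-Q\star B\|_\tau \tag{3.1}$$
to within $2/n$. The *equalized contrast* is the same expression on the whole line:
$$\widehat\Delta_a=Q_a\star\widehat A-Q\star\widehat B. \tag{3.2}$$

Translating $Q$ or $Q_a$ by $s$ changes it by at most $\sqrt s$ in norm. It therefore suffices to consider measures on the multiples of $n^{-2}$, which makes (3.1) a finite convex quadratic program. The same observation, with Jensen's inequality, gives the crude bound
$$\|\widehat\Delta_a-\Delta_a\|\le2\tau^{3/2}+\bar h^{1/2}. \tag{3.3}$$

To obtain more, let $F$ be the marginal distribution of $U$. Let $\Gamma_\alpha$ be the gamma distribution with shape $\alpha$ and unit scale, with $\Gamma_0=\delta_0$.

**Assumption 3.1.** *$F$ has a finite mean, and $F=\Gamma_\alpha*\mu$ for some $\alpha\in[0,2)$ and some finite signed measure $\mu$ on $[0,\infty)$ with $\mu_0:=\mu(\{0\})>0$.*

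Neither $\alpha$ nor $\mu$ needs to be known. The main case is $\alpha=1$. It covers every density $f$ of bounded variation with finite mean and $f(0+)>0$, on taking $\mu=f\,du+df$. The case $\alpha=0$ covers every distribution with finite mean and a positive share of fully efficient firms. Other values allow densities that behave like $u^{\alpha-1}$ at zero. Indeed,
$$\big(\mu_0-|\mu|((0,t])\big)\Gamma_\alpha([0,t])\le F(t)\le Kt^\alpha\qquad(t>0). \tag{3.4}$$
The lower bound verifies the last condition of Lemma 2.1 when $U$ is independent of $C$. By dominated convergence, there is a $\lambda\ge0$ with
$$\int_{(0,\infty)}e^{-\lambda u}|\mu|(du)\le\mu_0/2. \tag{3.5}$$

Finally, let $F_c$ be the distribution of $U$ given $C=c$, and define
$$\rho^2=\operatorname*{ess\,sup}_c\int\Big(\frac{dF_c}{dF}-1\Big)^2dF,$$
with $\rho=\infty$ if absolute continuity fails. Independence of $U$ and $C$ means $\rho=0$.

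**Theorem 3.1.** *Under Assumptions 2.1, 2.2 and 3.1, the event $\Omega_n=\{\bar h\le\tau^3\}$ has probability at least $1-b_n/\tau^3$. For every $a$,*
$$E\Big[\|\widehat\Delta_a-\Delta_a\|^2\,1_{\Omega_n}\Big]\le K\Big(\frac1n+\rho^2\Big)\Big(\tau^{\min(1,\,2-\alpha)}+\frac{\ell b_n+n^{-1}}{\tau^3}\Big). \tag{3.6}$$
*The constant depends only on $L$, $\alpha$ and upper bounds for $EU$, $|\mu|([0,\infty))$, $1/\mu_0$ and $\lambda$.*

The last factor tends to zero whenever
$$\tau=\tau_n\to0\qquad\text{and}\qquad(b_n+n^{-1})/\tau_n^3\to0. \tag{3.7}$$
Such a sequence exists as soon as $b_n\to0$. By (2.4), the single choice $\tau_n=1/\log n$ serves in every dimension. The technology and the dimension enter (3.6) only through $L$ and $\ell b_n$. Moreover, $b_n$ multiplies the sampling variance instead of being added to it.

The next result shows that subtracting an estimate of each mean's bias could not achieve this. It also shows that the range of $\alpha$ cannot be extended beyond 2.

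**Theorem 3.2.** *Let $p=1$, let $Y$ be uniform on $[0,1)^q$, and let $U$ be independent of $C$.*

*(i) Suppose there are no environmental variables. Let $g$ range over the nondecreasing functions with values in $[0,1]$, and $F$ over the laws $\Gamma_1*(\frac23\delta_0+\frac13\delta_x)$, $0\le x\le1$. Theorem 3.1 holds uniformly over this class. Yet there is a $c_q>0$ such that every estimator of $E\theta$ errs by at least $c_qn^{-2/q}$ with probability at least $1/4$ for some member of the class.*

*(ii) Let $q=1$ and $a(C)=Z=S$, where $Z$ is Bernoulli$(1/2)$ and independent of $Y$. Suppose that $F$ has finite Fisher information for location, as $\Gamma_\alpha$ does for $\alpha>2$. Then no statistic approximates $\Delta_a$ in norm to within $o_p(n^{-1/2})$ uniformly over the technologies with $0\le g\le2$, even if $F$ is known.*

## 4 Asymptotic Distributions and Tests of Independence

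Consider the hypothesis
$$H_0:\ U\text{ is independent of }C.$$
For two groups, it says that they share one efficiency distribution, which does not vary with the mix. Their frontiers, sizes and distributions of the mix may all differ.

From now on, assume that $\Sigma=\mathrm{VAR}(Z)$ is nonsingular and that $\sigma_\theta^2=\mathrm{VAR}(\theta)>0$. Let $\widehat\Sigma$ be the empirical covariance matrix of the $Z_i$. Since $n^{-1}\sum_ia_i\theta_i=\int e^{-t}\Delta_a(t)dt$, a natural estimator of this quantity is
$$\widehat c_a=\int e^{-t}\widehat\Delta_a(t)dt=\Big(\int e^sd\widehat A\Big)\frac1n\sum_ia_ie^{-V_i}-\Big(\int e^sd\widehat B\Big)\frac1n\sum_ie^{-V_i}.$$
Let $\widehat c$ collect these values for $a(C)=Z^1,\dots,Z^r$, and put $\widehat\gamma=\widehat\Sigma^{-1}\widehat c$. Let $\widetilde\gamma$ be the infeasible least squares slope of $\theta_i$ on $Z_i$, with an intercept.

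**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 3.1 and (3.7) hold along a sequence of models with fixed $F$, $L$ and distribution of $Z$, and with dependence coefficients $\rho_n$. Then*
$$\widehat\gamma-\widetilde\gamma=o_p(n^{-1/2}+\rho_n).$$
*Under $H_0$,*
$$\sqrt n\,\widehat\gamma\xrightarrow{\mathcal L}N(0,\sigma_\theta^2\Sigma^{-1}),$$
*and the sample variance of the $e^{-V_i}$ is consistent for $\sigma_\theta^2$. The relation $\widehat\gamma-\widetilde\gamma=o_p(n^{-1/2})$ also holds when the law of $(U_i,C_i)_{i\le n}$ under $H_0$ is replaced by any contiguous sequence of laws.*

**Proof.** Both $\widehat\Delta_a$ and $\Delta_a$ vanish below $-2L$, so
$$\Big|\widehat c_a-n^{-1}\sum_ia_i\theta_i\Big|\le e^{2L}\|\widehat\Delta_a-\Delta_a\|.$$
Theorem 3.1 gives the first assertion, and the central limit theorem for $\widetilde\gamma$ gives the second. The variance estimator is consistent because $|e^{-V_i}-\theta_i|\le e^Lh_i$. Contiguity preserves convergence in probability. ∎

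For an omnibus test, let $a_x(c)=1(c\le x)$, and let $\Pi$ be a probability measure with a positive density on $\mathbb R^{m+r}$. Put
$$\widehat{\mathcal T}=n\int\|\widehat\Delta_{a_x}\|^2\,\Pi(dx),$$
and define $\mathcal T$ in the same way from $\Delta_{a_x}$. Let $\widehat\zeta_i(x,t)=a_{x,i}\{1(V_i\le t)-Q(t)\}$, regarded as an element of $\mathcal H=L^2(\Pi\times dt)$. Critical values are the conditional quantiles of $\|n^{-1/2}\sum_iN_i\widehat\zeta_i\|_{\mathcal H}^2$, where the $N_i$ are independent standard normal multipliers.

**Theorem 4.2.** *Fix a model satisfying Assumptions 2.1, 2.2 and 3.1, and let (3.7) hold. Under $H_0$ and under contiguous alternatives, $\widehat{\mathcal T}-\mathcal T=o_p(1)$. The test has asymptotically exact size and the same local power as the test based on $\mathcal T$. If $H_0$ fails in the fixed model, its power tends to one.*

**Proof.** Put $\zeta_i=\{a_x(C_i)-Ea_x(C)\}\{1(U_i\le t)-F(t)\}$, so that $E\|\zeta_i\|_{\mathcal H}^2\le EU$. Under $H_0$, we have $\sqrt n\Delta_{a_x}=n^{-1/2}\sum_i\zeta_i+o_p(1)$ in $\mathcal H$. This converges to a nonzero centered Gaussian element, whose squared norm has a continuous distribution. Integrating (3.6) over $x$ gives $\widehat{\mathcal T}-\mathcal T=o_p(1)$.

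Since $\|1(V_i\le\cdot)-1(U_i\le\cdot)\|^2=h_i$, the law of large numbers gives $n^{-1}\sum_i\|\widehat\zeta_i-\zeta_i\|^2_{\mathcal H}=o_p(1)$. The covariance operator of the Gaussian multiplier process therefore converges in trace norm to $E(\zeta_1\otimes\zeta_1)$. So the critical values converge to the correct quantiles. Contiguity carries both conclusions over to local alternatives.

If $H_0$ fails, the critical values remain bounded in probability, while (3.3) gives $\widehat{\mathcal T}/n\xrightarrow{p}\|E\zeta_1\|_{\mathcal H}^2>0$. ∎

## 5 Extension to Second-Stage Models

Theorem 4.1 gives root-$n$ accuracy when the dependence is of order $n^{-1/2}$. For effects of fixed size a model is used. The first model leaves the shape of the inefficiency distribution unspecified.

**Assumption 5.1.** *$U=\exp(Z^\top\beta_0)\,\varepsilon$, where $\varepsilon$ is independent of $C$ and $\beta_0$ is interior to a known compact set $\mathcal B$. The law of $\varepsilon$ satisfies Assumption 3.1 with $1/2<\alpha<2$, and its density $f$ satisfies $\int u^2f(u)^2du<\infty$.*

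For $\beta\in\mathcal B$, apply (3.1)–(3.2) to the rescaled scores $V_i(\beta)=e^{-Z_i^\top\beta}V_i$, with $L$ replaced by
$$L_1=L\max\{e^{-z^\top\beta}\mid z\in[0,1]^r,\ \beta\in\mathcal B\}.$$
Call the result $\widehat\Delta_a^\beta$. Let $\psi$ be bounded and continuously differentiable on $\mathbb R$, with $\psi'\in L^2$, $v\psi'(v)$ bounded, and $J_\psi=E[\varepsilon\psi'(\varepsilon)]\neq0$. Let $\widehat M_\psi(\beta)$ be the vector with entries
$$-\int\psi'(t)\widehat\Delta_a^\beta(t)dt,\qquad a(C)=Z^1,\dots,Z^r .$$
Its known-frontier counterpart is $M_\psi(\beta)=n^{-1}\sum_i(Z_i-\bar Z)\psi(e^{-Z_i^\top\beta}U_i)$.

Let $\widetilde\beta$ minimize $|\widehat M_{\arctan}|$ over $\mathcal B\cap n^{-1/2}\mathbb Z^r$, and set
$$\widehat\beta=\widetilde\beta+(\widehat J_\psi\widehat\Sigma)^{-1}\widehat M_\psi(\widetilde\beta),\qquad\widehat J_\psi=n^{-1}\sum_iV_i(\widetilde\beta)\,\psi'\big(V_i(\widetilde\beta)\big).$$

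**Theorem 5.1.** *Under Assumptions 2.1, 2.2 and 5.1 and (3.7),*
$$\sqrt n(\widehat\beta-\beta_0)=(J_\psi\Sigma)^{-1}\sqrt n\,M_\psi(\beta_0)+o_p(1)\xrightarrow{\mathcal L}N\Big(0,\frac{\mathrm{VAR}(\psi(\varepsilon))}{J_\psi^2}\Sigma^{-1}\Big).$$
*The sample analogue of the variance, computed from the $V_i(\widetilde\beta)$, is consistent.*

This is the expansion of the estimator that uses $\psi$ with the true scores. If $\log\varepsilon$ has finite Fisher information $I$ for location, the known-frontier efficiency bound is $(I\Sigma)^{-1}$ (Bickel, 1982). By Huber (1964), $I$ is the supremum of $\{E\phi'(\log\varepsilon)\}^2/E\phi(\log\varepsilon)^2$ over continuously differentiable $\phi$ with compact support. Choices of the form $\psi=\phi\circ\log$ therefore come arbitrarily close to the bound.

In a parametric second stage, the effect of $Z$ need not be a change of scale, and no tuning parameter $\tau$ is needed.

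**Assumption 5.2.** *(i) Given $C$, $U$ has density $f_{\vartheta_0}(u\mid Z)$, where $\vartheta_0$ is interior to a compact convex set $\Theta$. With $(U,Z)$ observed, $\vartheta_0$ is identified and the information matrix $\mathcal I$ is nonsingular.*

*(ii) On $\Theta\times[0,\infty)\times[0,1]^r$, the function $f_\vartheta(u\mid z)$ is positive, and it is continuous together with its first and second derivatives in $(\vartheta,u)$.*

*(iii) These derivatives of $\log f_\vartheta$ are bounded by a nondecreasing function $\Lambda(u)\ge1$, and $f_\vartheta$ is bounded by a nonincreasing function $\bar f(u)$, with $\int\Lambda(u+L)^3\bar f(u)du<\infty$.*

In the model of Simar and Wilson (2007), $1/\theta$ is normal with mean affine in $Z$, truncated to $[1,\infty)$. If the variance parameter is bounded away from zero, Assumption 5.2 holds with $\Lambda(u)=Ke^{2u}$ and $\bar f(u)=K\exp(-e^{2u}/K)$.

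For $v\ge0$, let $\psi_\vartheta(v,z)=\partial_\vartheta\log f_\vartheta(v\mid z)$. Extend this score to super-efficient firms by setting $\psi_\vartheta(-h,z)=\chi(h)$ for $0<h\le L$. Here, with $f=f_\vartheta(\cdot\mid z)$, the function $\chi$ solves the Volterra equation
$$f(0)\chi(h)+\int_0^hf'(h-s)\chi(s)ds=-\int_0^\infty\psi_\vartheta(v,z)f'(v+h)dv. \tag{5.1}$$
The extended score has mean zero whatever the first-stage error is. In this respect it resembles the corrected scores of Nakamura (1990). Let $\widehat\vartheta$ be the root of $\sum_i\psi_\vartheta(V_i,Z_i)=0$ nearest to the maximum likelihood estimate computed from the values $\max(V_i,0)$.

**Theorem 5.2.** *Under Assumptions 2.1, 2.2 and 5.2, if $b_n\to0$, then $\widehat\vartheta$ exists with probability tending to one, and*
$$\sqrt n(\widehat\vartheta-\vartheta_0)=\mathcal I^{-1}n^{-1/2}\sum_i\psi_{\vartheta_0}(U_i,Z_i)+o_p(1)\xrightarrow{\mathcal L}N(0,\mathcal I^{-1}).$$

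## 6 Mathematical Details

### 6.1 Proof of Lemma 2.1

It suffices to treat FDH, since the DEA hulls are larger. Write $g=g(w,s)$ and truncate it to $[g_0,g_0+L]$, which leaves $g(C)$ unchanged. By free disposability, $g$ is nondecreasing in $w$. If a retained firm $j$ has $W_j\ge w$, the estimate at $w$ is at most $\log X_j^1+\varsigma_n$.

Divide the range of $S$ into $N\le(2/d_n)^{r_0}$ cubes of side at most $d_n$, and fix a possible value $s_*$ in each cube that contains one. Divide the box containing $W$ into $k^m$ equal cells. Call the product of a cell and a cube *heavy* if its probability is at least $k^{-m-1}/N$. The other products have total probability at most $1/k$.

For each cube, the cells form at most $mk^{m-1}$ diagonal chains. Each cell has conditional probability at most $Kk^{-m}$ given the cube. The last heavy cells of the chains therefore have total probability at most $K/k$.

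Suppose that firm 1 lies in any other heavy cell $P$, and let $P^+$ be the next heavy cell in its chain. Except with probability at most
$$\exp(-c_0|\mathcal J|k^{-m-3}/N)\le Kk^{m+3}N/n,$$
some $j\in\mathcal J$ lies in $P^+$ and in the same cube, and has $U_j\le1/k$. By (2.2), the error at $C_1$ is then at most
$$k^{-1}+3\varsigma_n+g(\max P^+,s_*)-g(\min P,s_*).$$
Along a chain these differences of $g$ sum to at most $2L$, since the odd terms and the even terms each telescope. They therefore contribute at most $K/k$ in expectation.

The error never exceeds $L$, so $b_n\le K(\varsigma_n+k^{-1}+k^{m+3}N/n)$. Take $k=\lceil(n/N)^{1/(m+4)}\rceil$ when $n\ge N$. The claim is trivial otherwise. ∎

### 6.2 Proof of Theorem 3.1

The first lemma handles the dependence among the scores. It is a leave-two-out argument of the kind used for local classification rules by Rogers and Wagner (1978).

**Lemma 6.1.** *Let Assumptions 2.1 and 2.2 hold. Let $\xi(u,c,h)$ take values in a separable Hilbert space, with $\xi(u,c,0)=0$. Suppose that for all $h,h'\in[0,L]$,*
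$$E[\xi(U,C,h)\mid C]=0,\qquad E\big[\|\xi(U,C,h)-\xi(U,C,h')\|^2\mid C\big]\le K_0|h-h'|.$$
*Then $E\|\sum_i\xi(U_i,C_i,h_i)\|^2\le(2\ell+1)K_0nb_n$.*

**Proof.** Let $h_{ij}\ge h_i$ be the error at $C_i$ when both $i$ and $j$ are omitted. Put $\xi_i=\xi(U_i,C_i,h_i)$ and $\xi_{ij}=\xi(U_i,C_i,h_{ij})$.

Condition on $C_j$ and on all observations other than the $j$th. Then $\xi_{ij}$ is fixed, while $\xi_j$ and $\xi_{ji}$ have mean zero. The same holds with $i$ and $j$ exchanged. Hence
$$E\langle\xi_i,\xi_j\rangle=E\langle\xi_i-\xi_{ij},\xi_j-\xi_{ji}\rangle\le\tfrac12K_0E\big[(h_{ij}-h_i)+(h_{ji}-h_j)\big].$$

By Assumption 2.2, $h_{ij}\ne h_i$ for at most $\ell$ indices $j$. Choose two disjoint index sets of size $\lfloor(n-1)/2\rfloor$ that exclude $i$. Every $j$ is absent from at least one of them, so $E\max_jh_{ij}\le2b_n$. Thus $E\sum_j(h_{ij}-h_i)\le2\ell b_n$. Finally, $E\|\xi_i\|^2\le K_0b_n$. Summing over $i$ and $j$ proves the lemma. ∎

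The second lemma shows that agreement near the frontier forces agreement everywhere. Put $\eta=\max(\alpha/2,\alpha-1/2)$, and note that $\eta<3/2$.

**Lemma 6.2.** *Under Assumption 3.1, every finite signed measure $\nu$ on $[0,2L]$ with total mass zero satisfies*
$$\|F\star\nu\|\le K\tau^{-\eta}\|F\star\nu\|_\tau\qquad(0<\tau\le1).$$

**Proof.** The function $N(t)=\nu([-t,\infty))$ is bounded and vanishes outside $[-2L,0]$. By Fubini's theorem, $F\star\nu=\mu*\Phi$, where $\Phi=\Gamma_\alpha*N\in L^2$ vanishes below $-2L$. In particular, $\|F\star\nu\|\le K\|\Phi\|$.

On $(-\infty,\tau]$, the function $\mu*\Phi$ involves only values of $\Phi$ on that interval. Young's inequality and (3.5) give
$$\|e^{-\lambda t}(\mu*\Phi)\|_\tau\ge\tfrac12\mu_0\|e^{-\lambda t}\Phi\|_\tau .$$
Hence $\|\Phi\|_\tau\le2\mu_0^{-1}e^{\lambda(2L+1)}\|F\star\nu\|_\tau$. It remains to prove that
$$\|\Phi\|\le K\tau^{-\eta}\|\Phi\|_\tau. \tag{6.1}$$

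The Fourier multiplier of the operator $\mathcal P\phi=\phi\star\Gamma_\alpha$ has modulus $(1+\omega^2)^{-\alpha/2}$. So $\mathcal P$ is an isometry from $L^2$ onto the Sobolev space $H^\alpha$. Its inverse is
$$\mathcal P^{-1}\phi=(1-d/dt)^2(\phi\star\Gamma_{2-\alpha}),$$
which preserves the property of vanishing on $(\tau,\infty)$.

Take a smooth function $k:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$, and put $k_\tau=k(\cdot/\tau)$. Then $\|k_\tau'\|\le K\tau^{-1/2}$ and $\|k_\tau''\|\le K\tau^{-3/2}$. Since $\sup|\phi|\le\|\phi\|_{H^1}$, multiplication by $k_\tau$ has norm at most $1$, $K\tau^{-1/2}$ and $K\tau^{-3/2}$ on $H^0$, $H^1$ and $H^2$, respectively. The logarithm of the norm of an operator on $H^\alpha$ is convex in $\alpha$, by complex interpolation (Bergh and Löfström, 1976). The norm on $H^\alpha$ is therefore at most $K\tau^{-\eta}$.

It follows that $\phi=\mathcal P^{-1}(k_\tau\mathcal P\Phi)$ vanishes on $(\tau,\infty)$ and satisfies $\|\phi\|\le K\tau^{-\eta}\|\Phi\|$. Since $k_\tau=1$ on the support of $N$,
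$$\|\Phi\|^2=\langle N,\mathcal P\Phi\rangle=\langle N,\mathcal P\phi\rangle=\langle\Phi,\phi\rangle\le K\tau^{-\eta}\|\Phi\|_\tau\|\Phi\|.$$
This proves (6.1). ∎

The third lemma is deterministic. Write $\|\phi\|_*=\|\phi\|_{2\tau}+\tau^2\|\phi\|$.

**Lemma 6.3.** *Let $F$ satisfy Assumption 3.1, and let $Q$, $Q_a$ and $\widehat\Delta_a$ be computed from any real numbers $V_i$. For any $(G,G_a)\in\mathcal A_\tau$, put $R=Q-F\star G$ and $R_a=Q_a-F\star G_a$. Then*
$$\big\|\widehat\Delta_a-(R_a\star\widehat A-R\star\widehat B)\big\|\le K\tau^{-\eta}\big(\|R\|_*+\|R_a\|_*+n^{-1}\big).$$

**Proof.** For $(A,B)\in\mathcal A_\tau$,
$$Q_a\star A-Q\star B=F\star(G_a*A-G*B)+(R_a\star A-R\star B). \tag{6.2}$$
Markov's inequality gives $A((\tau,\infty))\le\tau^2$. By Minkowski's inequality, the last term in (6.2) therefore has $\|\cdot\|_\tau$-norm at most $\|R\|_*+\|R_a\|_*$.

At $(A,B)=(G,G_a)$ the first term on the right vanishes, because convolution is commutative. By the choice of $(\widehat A,\widehat B)$, the measure $\nu=G_a*\widehat A-G*\widehat B$ thus satisfies
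$$\|F\star\nu\|_\tau\le2\big(\|R\|_*+\|R_a\|_*+n^{-1}\big).$$
This measure is supported on $[0,2L]$ and has total mass zero, so Lemma 6.2 applies. ∎

To prove the theorem, assume $\rho<\infty$ and put $\sigma_n^2=n^{-1}+\rho^2$. The bound on $\Pr(\Omega_n)$ is Markov's inequality. Take
$$G=n^{-1}\sum_i\delta_{h_i},\qquad G_a=n^{-1}\sum_ia_i\delta_{h_i}.$$
This pair belongs to $\mathcal A_\tau$ on $\Omega_n$, and
$$R_a(t)=n^{-1}\sum_ia_i\{1(U_i\le t+h_i)-F(t+h_i)\}.$$
Let $R_a^0$ be the same sum with every $h_i$ set to zero. Since $\sum_ia_i=0$, we have $R_a^0=\Delta_a$. The functions $R$ and $R^0$ are obtained by replacing $a_i$ with 1, and each bound below holds for them as well.

*Step 1: comparison with the true scores.* By the Cauchy–Schwarz inequality, for bounded $\phi$,
$$\Big|\int\phi\,d(F_c-F)\Big|^2\le\rho^2\,\mathrm{VAR}(\phi(U)). \tag{6.3}$$
Write $I_i=(t,t+h_i]$. Then
$$R_a-R_a^0=n^{-1}\sum_ia_i\{1(U_i\in I_i)-F_{C_i}(I_i)\}+n^{-1}\sum_ia_i(F_{C_i}-F)(I_i).$$
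Every probability measure $P$ satisfies $\int P((t,t+h])dt=h$. Lemma 6.1 therefore applies, with $K_0=1$, to
$$\xi(u,c,h)(t)=1(t<u\le t+h)-F_c((t,t+h])$$
and also to $a(c)\xi(u,c,h)$. Together these control the first sum. By (6.3), the second sum has norm at most $\rho\,\bar h^{1/2}$. Hence
$$E\|R_a-R_a^0\|^2\le K\sigma_n^2\ell b_n. \tag{6.4}$$

*Step 2: the noise is small near the frontier.* Conditioning on the $C_i$ and using (6.3) gives, for bounded complex $\phi$,
$$E\Big|n^{-1}\sum_ia_i\{\phi(U_i)-E\phi(U)\}\Big|^2\le\sigma_n^2\,\mathrm{VAR}(\phi(U)). \tag{6.5}$$
Taking indicator functions, integrating over $t$ and using (3.4) yields
$$E\|R_a^0\|^2\le\sigma_n^2EU,\qquad E\|R_a^0\|_x^2\le K\sigma_n^2x^{1+\alpha}\quad(x>0). \tag{6.6}$$
Thus $E\|R_a\|_*^2\le K\sigma_n^2(\tau^{1+\alpha}+\ell b_n)$. Now $1+\alpha-2\eta=\min(1,2-\alpha)$ and $2\eta<3$. Lemma 6.3 therefore shows that
$$E\Big[\big\|\widehat\Delta_a-(R_a\star\widehat A-R\star\widehat B)\big\|^2\,1_{\Omega_n}\Big]$$
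is bounded by the right side of (3.6).

*Step 3: the perturbations barely change the noise.* Convolution with $\widehat A$ or $\widehat B$ does not increase the norm $\|\cdot\|$. By (6.4), it remains to bound $R_a^0\star\widehat A-R_a^0$ and $R^0\star\widehat B$.

Let $\mathcal F$ denote the Fourier transform. Taking $\phi(u)=e^{i\omega u}$ in (6.5) gives
$$E|\mathcal FR_a^0(\omega)|^2\le\sigma_n^2\,\omega^{-2}\min(1,2|\omega|EU).$$
So $D_a^2=\int|\omega|^{1/3}|\mathcal FR_a^0(\omega)|^2d\omega$ has expectation at most $K\sigma_n^2$. Plancherel's identity and the inequality $|e^{ix}-1|^2\le4|x|^{1/3}$ show that
$$\|R_a^0(\cdot+s)-R_a^0\|\le Ks^{1/6}D_a$$
simultaneously for all $s\ge0$.

Since $\int s^{1/6}d\widehat A\le\tau^{1/2}$, it follows that $E\|R_a^0\star\widehat A-R_a^0\|^2\le K\sigma_n^2\tau$. The same bound holds for
$$R^0\star\widehat B=\int\{R^0(\cdot+s)-R^0\}\,\widehat B(ds),$$
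because $|\widehat B|\le\widehat A$. This proves (3.6). ∎

### 6.3 Proof of Theorem 3.2

(i) Throughout the class, $\mu$ is a probability measure with $\mu_0\ge2/3$, $EU\le2$, and $\lambda=0$ satisfies (3.5). This gives the uniformity.

The lower bound hides noise in the frontier, as Wang et al. (2008) do for regression functions. Put $k=\lceil n^{2/q}\rceil$ and $x=1/(qk)$. Divide $[0,1)^q$ into $k^q$ equal cells, and let
$$g_\iota(y)=x\Big(\sum_{j=1}^q\lfloor ky^j\rfloor+\iota(y)\Big),$$
where $\iota$ takes values in $\{0,1\}$ and is constant on each cell. Every $g_\iota$ is nondecreasing with values in $[0,1]$.

Consider two experiments. In the first, the values of $\iota$ are independent Bernoulli$(1/3)$ variables and $F=\Gamma_1$. In the second, $\iota=0$ and $F=\Gamma_1*(\frac23\delta_0+\frac13\delta_x)$. Given that the $Y_i$ fall in distinct cells, the data have the same law in both. The total variation distance is therefore at most $n^2/(2k^q)\le1/2$.

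The two values of $E\theta$ differ by $(1-e^{-x})/6\ge x/12$. In one of the experiments, any estimator thus errs by at least $x/24$ with probability at least $1/4$.

(ii) Compare $g(y,z)=y$ with $g_n(y,z)=y+z/\sqrt n$. Finite Fisher information makes the two sequences of sample distributions contiguous (van der Vaart, 1998, Chapter 7).

For the same data, the values of $n^{-1}\sum_ia_i\theta_i$ implied by $g_n$ and by $g$ differ by
$$n^{-1}\sum_ia_i(e^{Z_i/\sqrt n}-1)\,e^{Y_i}/X_i=n^{-1/2}\{\tfrac14E\theta+o_p(1)\}.$$
This holds under $g$, and hence under $g_n$. A statistic within $o_p(n^{-1/2})$ of the value implied by $g$, under $g$, remains so under $g_n$. It then misses the value implied by $g_n$.

An approximation of $\Delta_a$ valid under both technologies would approximate both values, on integrating against $e^{-t}$ over $[0,\infty)$. So none exists. ∎

### 6.4 Proof of Theorem 5.1

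In this proof $F$ is the law of $\varepsilon$. We have $V_i(\beta_0)=\varepsilon_i-h_i^*$, where $h_i^*=e^{-Z_i^\top\beta_0}h_i\in[0,L_1]$. Build $G$ and $G_a$ from the $h_i^*$. With probability tending to one this pair is feasible, and we work on that event.

Let $Q^\beta$ and $Q_a^\beta$ be computed from the $V_i(\beta)$. Put $R^\beta=Q^\beta-F\star G$ and $R_a^\beta=Q_a^\beta-F\star G_a$. At $\beta_0$, the bounds (6.4) and (6.6) hold for the $\varepsilon_i$ with $\rho=0$, because rescaling changes only the constant $K_0$ in Lemma 6.1. Consequently,
$$\|R_a^{\beta_0}\|=O_p(n^{-1/2}),\qquad\tau^{-\eta}\|R_a^{\beta_0}\|_{6\tau}=o_p(n^{-1/2}), \tag{6.7}$$
and likewise for $R^{\beta_0}$. Also,
$$-\langle\psi',R_a^{\beta_0}\rangle=n^{-1}\sum_ia_i\psi(\varepsilon_i)+o_p(n^{-1/2}). \tag{6.8}$$

Let $x=\sum_k|\beta^k-\beta_0^k|\le1$. Each $V_i(\beta)$ equals $V_i(\beta_0)$ times a factor in $[e^{-x},e^x]$. Both $|Q^\beta-Q^{\beta_0}|$ and $|Q_a^\beta-Q_a^{\beta_0}|$ are therefore bounded at $t$ by
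$$|Q^{\beta_0}(te^x)-Q^{\beta_0}(te^{-x})|\le|R^{\beta_0}(te^x)|+|R^{\beta_0}(te^{-x})|+\int_{-x}^x|\phi(te^y)|dy, \tag{6.9}$$
where $\phi(t)=t\int f(t+s)G(ds)$.

Since $\alpha>1/2$, Young's inequality gives $\|f\|<\infty$ and $\|f\|_{7\tau}\le K\tau^{\alpha-1/2}$. Hence $\|\phi\|\le\|uf\|+L_1\|f\|$. Splitting the integral over $s$ at $\tau$ gives
$$\|\phi\|_{6\tau}\le6\tau\|f\|_{7\tau}+K\tau^2=o(\tau^\eta).$$
For $|y|\le1$, any function $\varphi$ satisfies $\|\varphi(e^y\cdot)\|\le2\|\varphi\|$ and $\|\varphi(e^y\cdot)\|_{2\tau}\le2\|\varphi\|_{6\tau}$. By (6.7) and (6.9), uniformly in $x\le1$,
$$\|R^\beta\|+\|R_a^\beta\|=O_p(n^{-1/2}+x),\qquad\tau^{-\eta}\big(\|R^\beta\|_*+\|R_a^\beta\|_*\big)=o_p(n^{-1/2}+x).$$
Moreover, $\tau^{-\eta}/n=o(n^{-1/2})$ by (3.7). Lemma 6.3 thus shows that $\widehat\Delta_a^\beta$ equals $R_a^\beta\star\widehat A-R^\beta\star\widehat B$ up to $o_p(n^{-1/2}+x)$ in norm.

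Next,
$$\big|\langle\psi',R_a^\beta\star\widehat A-R^\beta\star\widehat B-R_a^\beta\rangle\big|\le\big(\|R_a^\beta\|+\|R^\beta\|\big)\int\|\psi'(\cdot-s)-\psi'\|\,\widehat A(ds).$$
The integral tends to zero uniformly over $\mathcal A_\tau$, because translation is continuous in $L^2$. With (6.8), this gives
$$\widehat M_\psi(\beta)=M_\psi(\beta_0)+n^{-1}\sum_i(Z_i-\bar Z)\{\psi(V_i(\beta))-\psi(V_i(\beta_0))\}+o_p(n^{-1/2}+x).$$
The Jacobian of the middle term is
$$-n^{-1}\sum_i(Z_i-\bar Z)Z_i^\top V_i(\beta)\psi'(V_i(\beta)).$$
The function $v\psi'(v)$ is bounded and continuous, and $h_1^*\xrightarrow{p}0$. By bounded convergence and the law of large numbers, the Jacobian tends to $-J_\psi\Sigma$ uniformly on shrinking neighborhoods of $\beta_0$. Uniformly on such neighborhoods, therefore,
$$\widehat M_\psi(\beta)=M_\psi(\beta_0)-J_\psi\Sigma(\beta-\beta_0)+o_p(n^{-1/2}+|\beta-\beta_0|). \tag{6.10}$$

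It remains to treat $\widetilde\beta$. Apply (3.3) to the rescaled scores and use the uniform law of large numbers. This shows that $\widehat M_{\arctan}$ converges uniformly on $\mathcal B$ to the continuous function
$$\mathrm{COV}\big(Z,\ \pi(Z^\top(\beta-\beta_0))\big),\qquad\pi(y)=E\arctan(e^{-y}\varepsilon).$$
Since $\pi$ is strictly decreasing and $\Sigma$ is nonsingular, the inner product of this limit with $\beta-\beta_0$ is negative for $\beta\ne\beta_0$. So $\widetilde\beta$ is consistent.

By (6.10), $\widehat M_{\arctan}$ is $O_p(n^{-1/2})$ at the grid point nearest $\beta_0$, and hence also at $\widetilde\beta$. Since $J_{\arctan}>0$, (6.10) then gives $\widetilde\beta-\beta_0=O_p(n^{-1/2})$.

The bounded convergence argument above also shows that $\widehat J_\psi$ and the sample variance of the $\psi(V_i(\widetilde\beta))$ are consistent. Substituting (6.10) into the definition of $\widehat\beta$ and applying the central limit theorem completes the proof. ∎

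### 6.5 Proof of Theorem 5.2

By compactness, $f(0)$ is bounded away from zero and $f'$ is bounded on $[0,L]$, uniformly in $(\vartheta,z)$. The Volterra operator in (5.1) therefore has a uniformly bounded inverse on $C[0,L]$, given by its Neumann series.

By Assumption 5.2 and dominated convergence, this operator and the right side of (5.1) are continuously differentiable in $\vartheta$, with bounded derivatives. The same is then true of $\chi$. Differentiating (5.1) in $h$ shows that $\chi'$ is bounded as well.

At $\vartheta_0$,
$$E[\psi_{\vartheta_0}(U-h,Z)\mid C]=\int_0^hf(h-s)\chi(s)ds+\int_0^\infty\psi_{\vartheta_0}(v,Z)f(v+h)dv .$$
This is zero at $h=0$, and its derivative vanishes by (5.1). So it is zero for every $h\in[0,L]$.

Put $\xi(u,c,h)=\psi_{\vartheta_0}(u-h,z)-\psi_{\vartheta_0}(u,z)$. If $U$ does not lie between $h$ and $h'$, then
$$|\xi(U,C,h)-\xi(U,C,h')|\le K\Lambda(U)|h-h'|.$$
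Otherwise the difference is bounded, and this case has conditional probability at most $K|h-h'|$. Lemma 6.1 therefore applies. With $H_n(\vartheta)=n^{-1}\sum_i\psi_\vartheta(V_i,Z_i)$, it gives
$$H_n(\vartheta_0)=n^{-1}\sum_i\psi_{\vartheta_0}(U_i,Z_i)+O_p\big(\sqrt{b_n/n}\big). \tag{6.11}$$

Since $U_1>0$ almost surely and $h_1\xrightarrow{p}0$, the variable
$$\sup_\vartheta|\partial_\vartheta\psi_\vartheta(V_1,Z_1)-\partial_\vartheta\psi_\vartheta(U_1,Z_1)|$$
tends to zero in probability. It is dominated by $K\Lambda(U_1)$, so its expectation tends to zero. Hence $\partial_\vartheta H_n$ converges uniformly, in probability, to a continuous function equal to $-\mathcal I$ at $\vartheta_0$.

With probability tending to one, $\vartheta\mapsto\vartheta+\mathcal I^{-1}H_n(\vartheta)$ therefore maps a small fixed ball around $\vartheta_0$ into itself, with Lipschitz constant at most $1/2$. Its fixed point is the unique root of $H_n$ in the ball. This root lies within $O_p(n^{-1/2})$ of $\vartheta_0$, and so equals $\vartheta_0+\mathcal I^{-1}H_n(\vartheta_0)+o_p(n^{-1/2})$.

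Finally, replacing $U_i$ by $\max(V_i,0)$ changes the average log likelihood by at most $n^{-1}\sum_i\Lambda(U_i)h_i=o_p(1)$, uniformly in $\vartheta$. By identification and compactness, the preliminary maximum likelihood estimate is consistent. The root nearest to it is thus the one just constructed, with probability tending to one. The theorem follows from (6.11). ∎

## 7 Conclusions

The bias of envelopment estimators affects levels and comparisons of efficiency differently. Mean efficiency may be impossible to estimate at the root-$n$ rate, while in the same model independence can be tested as well as with a known frontier. Given a bounded, consistently enveloped frontier and Assumption 3.1, this holds for any number of inputs and outputs and without sample splitting. In the scaling model and in smooth parametric second stages, the same is true of estimating effects of any size.

Some limits remain. The null hypothesis of Section 4 is independence, which is stronger than equality of means. The contrasts are recovered in $L^2$ and not uniformly, and the boundary case $\alpha=2$ is not settled. The dimension no longer affects the rate or the limit distribution, but it still affects the remainder in (3.6), which may decrease slowly. No simulations are reported here, and the choice of $\tau$ in samples of practical size remains to be studied.
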